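\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fw}{\mathsf{f}}
\newcommand{\bw}{\mathsf{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\zn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\noindent{\bf\Large Kernel and spectrum of the asymptotic Fisher information for generic hidden Markov chains on an interval with finitely many outputs}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf ABSTRACT.}
We study a stationary hidden Markov model with state space $[0,1]$ and $d\ge2$ output symbols. The joint density of two consecutive states is an unknown positive function of mixed Sobolev smoothness $s$, and the emission probabilities are positive and of smoothness $s$. Every finite block of observations then has a Fisher information of finite rank, so that Douc's criterion for non singularity is never met. We prove that, if $s>3/2$ and the emission probabilities are known and determine the state, the limiting information is nevertheless non singular for almost every density, in the sense of prevalence. If the emission probabilities are unknown as well and trace an embedded curve, its only null directions are the infinitesimal relabellings of the states. We also find the decay of its eigenvalues. For $s>1/2$ and known, linearly independent emission probabilities, almost every density satisfies
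$\log\lambda_j\sim-\frac{4s+1}{4\log d}(\log j)^2$,
and no density gives a slower decay on this scale.

\bigskip
\noindent{\it AMS classification codes:} Primary 62M09. Secondary 62G20, 62B10.}

\section{Introduction}

Hidden Markov models (HMMs) are often used when the state of a system is much richer than what is recorded about it. A continuous state may, for instance, be seen only through one noisy bit per unit of time. How much such a record says about the hidden dynamics is measured, to first order, by the asymptotic Fisher information.

The non singularity of this information is an assumption in the theorems on the asymptotic normality of the maximum likelihood estimator, from Baum and Petrie \cite{BP} to Bickel, Ritov and Ryd\'en \cite{BRR} and Douc, Moulines and Ryd\'en \cite{DMR}. It is hard to check, since the information depends on the whole past. For uniformly ergodic models with finitely many parameters, Douc \cite{D} showed that it is equivalent to the non singularity of the information $I_n$ of $n$ observations, for some $n$. This leaves two questions. Which properties of the transition kernel and of the emission law make the information non singular? And how far from singular is it?

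For finitely many states, much is known about the first question and about the related problem of identifiability: see Petrie \cite{P}, Allman, Matias and Rhodes \cite{AMR} and Hayashi \cite{H}. Alexandrovich, Holzmann and Leister \cite{AHL} obtained identifiability from an invertible transition matrix and distinct emission laws, and Moss and Rousseau \cite{MR} studied semiparametric efficiency. Sharan et al.\ \cite{SKLV} and Bhaskara et al.\ \cite{BCPV} gave quantitative results for finite models with more states than outputs, and Riechers \cite{R} computed information rates. For a continuous state and a nonparametric kernel, Lacour \cite{L}, Hu and Shum \cite{HS} and Gassiat, Le Corff and Leh\'ericy \cite{GLL} use observations that are as rich as the state, and then a block of fixed length suffices.

No such reduction is possible for a continuous state and a finite alphabet. Each $I_n$ has finite rank, while the parameter has infinite dimension. Nor would a proof of identifiability settle the matter, because in infinite dimension identifiability and injectivity of the derivative are different properties (see Chen et al.\ \cite{CCLN}).

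This paper answers both questions in that setting, for a chain on $[0,1]$ with a positive Sobolev density. The chain need not be reversible.

Our first result describes the kernel of the asymptotic information. It holds for every density satisfying an explicit coercivity inequality, and for almost every density when the smoothness exceeds $3/2$. A direction is invisible in the output sequence exactly when it is invisible in the noiseless sequence of emission probabilities. In particular, one bit per unit of time, with a strictly monotone success probability, gives a non singular information on the whole transition density, although every finite block gives a singular one.

Our second result gives the logarithmic asymptotics of the eigenvalues, with the exact constant, for almost every density and known, linearly independent emission probabilities. The eigenvalues decay faster than any power, and more slowly than any stretched exponential. To our knowledge, neither the kernel nor the spectrum had been determined for a nonparametric chain with finitely many outputs.

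Several tools come from elsewhere. The resolvent used for the first result is a form of Lavrentiev regularisation, and we control it with a bound of Sankar, Spielman and Teng \cite{SST}. Turning a generic rank statement into a quantitative one by polynomial anti-concentration is a familiar device of smoothed analysis (see \cite{BCPV}). Prevalence was used in a similar spirit by Andrews \cite{A}, for completeness conditions.

Section 2 sets out the model. Section 3 states the two theorems and derives them from three technical propositions, which are proved in Sections 4 and 5.

\section{Model and assumptions}

Write $\ip uv=\int_0^1uv$ and $(u\otimes v)(x,x')=u(x)v(x')$. A kernel $k$ acts on $L^2(0,1)$ by $f\mapsto\int k(\cdot,x')f(x')\,dx'$, and the superscript $T$ denotes transposition. In a product of operators, a function stands for multiplication by that function. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model, but not on the integer indices under discussion.

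\medskip
\noindent\textbf{Function spaces.} Fix $1/2<\sigma\le s$ and an integer $S\ge2s$. Let $e_0=1,e_1,\dots$ be an orthonormal basis of $L^2(0,1)$ that diagonalises the form $\int(f^{(S)})^2$ on $H^S(0,1)$, with nondecreasing eigenvalues. Set
\[
\|f\|_t^2=\sum_{i\ge0}(1+i)^{2t}\ip f{e_i}^2 .
\]
The eigenvalues grow like $i^{2S}$. Hence, by interpolation, $\|\cdot\|_t$ is equivalent to the norm of $H^t=H^t(0,1)$ for $0\le t\le S$, and $\|\cdot\|_{-t}$ is its dual norm. The space $H^s$ is an algebra of continuous functions, and it contains the inverses of its positive elements.

Let $\cK^t=H^t\otimes H^t$ be the Sobolev space of kernels of mixed smoothness $t$; this is the type of class used in \cite{L}. For $t>1/2$ its elements are continuous. An operator $K$ with kernel in $\cK^t$ maps $L^2$ boundedly into $H^t$ and satisfies
\begin{equation}\label{eq:bilinear}
|\ip u{Kf}|\le C\|u\|_{-t}\|f\|_{-t}.
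\end{equation}

\medskip
\noindent\textbf{The model.} The hidden chain $(X_n)$ is stationary on $[0,1]$, and $(X_1,X_2)$ has density $r$. Given the chain, the outputs $Y_n\in\{1,\dots,d\}$, $d\ge2$, are independent, and $Y_n=a$ with probability $g_a(X_n)$. We write $g=(g_1,\dots,g_d)$.

\begin{itemize}
\item[\textbf{(A1)}] $r$ belongs to the set $\cR$ of elements of $\cK^s$ that are positive on $[0,1]^2$, have integral one, and have equal marginals. The common marginal is denoted by $\pi$.
\item[\textbf{(A2)}] Each $g_a$ belongs to $H^s$ and is positive on $[0,1]$, and $\sum_ag_a=1$.
\end{itemize}

Let $R$ be the operator with kernel $r$. The transition operator is $Q=\pi^{-1}R$. Its kernel $q$ lies between two positive constants, as in \cite{DMR,D}. We have $Q1=1$ and $Q^T\pi=\pi$, and a word $w=a_1\cdots a_n$ has probability
\begin{equation}\label{eq:word}
p(w)=\ip{\pi}{g_{a_1}Qg_{a_2}\cdots Qg_{a_n}}.
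\end{equation}
One of our results uses the following coercivity condition.

\begin{itemize}
\item[\textbf{(A3)}] There is $\gamma\in[s,s+\sigma)$ such that $\ip f{Rf}\ge c\|f\|_{-\gamma}^2$ for all real $f\in L^2$.
\end{itemize}

For example, let $r(x,x')$ be proportional to $e^{-|x-x'|/\theta}$. The Fourier transform of $e^{-|x|/\theta}$ is of order $(1+\omega^2)^{-1}$. Hence (A1) and (A3) hold with $\gamma=1$ for all $1/2<\sigma\le s<3/4$. Adding a small antisymmetric element of $\cK^s$ with zero marginals preserves both conditions and makes the chain non reversible.

\medskip
\noindent\textbf{Fisher information.} Let $\cT$ be the space of $h\in\cK^\sigma$ with integral zero and equal marginals. A \emph{direction} is a pair $(h,\dot g)$, where $h\in\cT$ and $\dot g:[0,1]\to\Rset^d$ is continuous with $\sum_a\dot g_a=0$. For small $t$, the pair $(r+th,\,g+t\dot g)$ defines a stationary HMM. We write $\esp_t$ for its expectation and $g^t=g+t\dot g$, and a dot denotes the derivative at $t=0$. The information of $n$ observations and the asymptotic information are the quadratic forms
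\[
I_n(h,\dot g)=\sum_{|w|=n}\frac{\dot p(w)^2}{p(w)},\qquad
I(h,\dot g)=\lim_{n\to\infty}\frac{I_n(h,\dot g)}{n}.
\]
The limit exists by Lemma~\ref{lem:douc} below. When $g$ is known we write $I(h)=I(h,0)$, and we call $I$ \emph{non singular} if $I(h)>0$ for all $h\in\cT\setminus\{0\}$. We also set
\[
\lambda_j(I)=\sup_{F\subset\cT,\ \dim F=j}\ \inf_{h\in F\setminus\{0\}}\frac{I(h)}{\|h\|_{L^2}^2},
\]
and define $\lambda_j(I_n)$ in the same way. By Proposition~\ref{prop:upper}, the form $I$ defines a compact operator on the closure of $\cT$ in $L^2$, and the $\lambda_j(I)$ are its ordered eigenvalues.

\medskip
\noindent\textbf{Almost every density.} The set $\cR$ is open in a closed affine subspace of $\cK^s$. Following Christensen \cite{C} and Hunt, Sauer and Yorke \cite{HSY}, we call a Borel set $\mathcal N\subset\cR$ \emph{null} if there is a random element $\xi$ of the corresponding linear subspace such that $\prob(r_0+\xi\in\mathcal N)=0$ for every $r_0$ in the affine subspace. Null sets have empty interior and are stable under countable unions. In finite dimension the same definition gives the Lebesgue null sets. A property holds for \emph{almost every} $r$ if it holds outside a null set.

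\section{Main results}

We begin with the result of \cite{D}, in a quantitative form that will be needed later.

\begin{lemma}\label{lem:douc}
Assume {\rm(A1)--(A2)}. The limit $I$ exists in every direction, and $I_n\le CnI$, where $C$ depends only on $r$. In particular, $I$ vanishes in a direction if and only if $\dot p(w)=0$ for every word $w$.
\end{lemma}

\begin{proof}
Since $r\ge(1-\rho)\,\pi\otimes\pi$ for some $\rho\in(0,1)$, the operator $Q$ has norm at most $\rho$ on the centred functions of $L^2(\pi)$. So functions of two blocks of observations at distance at least $m$ have correlation at most $\rho^m$.

Take $K$ blocks of length $n$, separated by gaps of length $m$, and let $W$ be the sum of their scores. Then $\frac d{dt}\esp_tW|_{t=0}=KI_n$ and $\mathrm{Var}\,W\le KI_n(1+\rho^m)/(1-\rho^m)$. The Cram\'er--Rao inequality and the monotonicity of $I_N$ in $N$ give
\[
\liminf_{N\to\infty}\frac{I_N}{N}\ge\frac{I_n}{n+m}\,\frac{1-\rho^m}{1+\rho^m}.
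\]
Moreover $I_n=O(n)$, by comparison with the information of $(X_i,Y_i)_{i\le n}$. Letting $n\to\infty$ and then $m\to\infty$ shows that the limit exists. The choice $m=1$ gives the inequality.
\end{proof}

With finitely many parameters, the decreasing kernels of the forms $I_n$ are eventually constant, and this yields the criterion of \cite{D}. Here the kernel of $I_n$ has codimension less than $d^n$ in a space of infinite dimension. Our first theorem identifies the intersection of these kernels.

\begin{thm}\label{thm:kernel}
Assume {\rm(A2)}. The following statement holds for every $r\in\cR$ satisfying {\rm(A3)} and, if $\sigma>3/2$, for almost every $r\in\cR$. A direction satisfies $I(h,\dot g)=0$ if and only if
\begin{equation}\label{eq:noiseless}
\frac d{dt}\Big|_{t=0}\esp_t\,\phi\big(g^t(X_1),\dots,g^t(X_m)\big)=0
\end{equation}
for every $m\ge1$ and every polynomial $\phi$ on $(\Rset^d)^m$.
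\end{thm}

The exceptional set does not depend on the direction. Some restriction on $r$ is necessary. At $r=\pi\otimes\pi$, for example, a direction $h$ with zero marginals is seen only through the $d^2$ numbers $\iint(g_a\otimes g_b)h$.

We say that $g$ \emph{folds} if there are disjoint open intervals $J,J'$ and a $C^\infty$ diffeomorphism $\iota:J\to J'$ with $g\circ\iota=g$ on $J$.

\begin{cor}\label{cor:kernel}
Assume {\rm(A2)}. In {\rm(i)} and {\rm(ii)}, let $r$ be a density for which the conclusion of Theorem~\ref{thm:kernel} holds.
\begin{itemize}
\item[(i)] If $g$ is known and is injective outside a Lebesgue null set, then $I$ is non singular.
\item[(ii)] Suppose that $s>3/2$, that $g$ is injective, and that $g'$ never vanishes. Then $I(h,\dot g)=0$ if and only if there is $\eta\in C^1[0,1]$, with $\eta(0)=\eta(1)=0$, such that
\begin{equation}\label{eq:relabel}
\dot g=\eta g',\qquad h=\partial_x\big(\eta(x)r\big)+\partial_{x'}\big(\eta(x')r\big).
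\end{equation}
\item[(iii)] If $g$ is known and folds, then $I$ is singular at every $r\in\cR$.
\end{itemize}
Consequently, if $g$ is known and real analytic on $[0,1]$ and $\sigma>3/2$, then $I$ is non singular for almost every $r$ if and only if $g$ does not fold.
\end{cor}

The directions \eqref{eq:relabel} are those obtained by relabelling the states along the flow of $\eta$. For binary outputs and a non constant analytic $g$, the last condition says that $g_1$ is monotone.

Part (i) applies at once to all smooth parametric submodels through $r$ with known $g$. If the derivatives of $\theta\mapsto r_\theta$ are linearly independent elements of $\cT$, the asymptotic Fisher information matrix is invertible, as required in \cite{DMR}. No $I_n$ has to be computed. A given parametric family could lie inside the exceptional null set, and (A3) is then a condition that can be checked directly.

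We now turn to the size of the information. Put
\[
\beta=2s+\tfrac12,\qquad \kappa=\frac{\beta}{2\log d}=\frac{4s+1}{4\log d}.
\]

\begin{thm}\label{thm:spectrum}
Let $s>1/2$, assume {\rm(A2)}, and let $g$ be known.
\begin{itemize}
\item[(i)] For every $r\in\cR$ and all $j\ge3$,
\[
\log\lambda_j(I)\le-\kappa(\log j)^2+C\log j\,\log\log j .
\]
\item[(ii)] If $g_1,\dots,g_d$ are linearly independent, then for almost every $r\in\cR$,
\[
\log\lambda_j(I)=-\kappa(\log j)^2+O(\log j\,\log\log j)\qquad(j\to\infty).
\]
The same expansion holds for $\log\lambda_j(I_{n_j})$, where $n_j=\lceil\log_dj\rceil+4$.
\end{itemize}
\end{thm}

A block with $\lambda_j(I_n)>0$ must satisfy $d^n>j$. So the last assertion says that a block of the shortest conceivable length, plus four, already gives the $j$-th eigenvalue of the whole path to this accuracy. Part (ii) also shows that the number of directions on which $n$ observations are informative, $\#\{j:n\lambda_j(I)\ge1\}$, equals
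\[
(\log n)^{O(1)}\exp\Big(2\sqrt{\frac{\log d\,\log n}{4s+1}}\Big).
\]
Both theorems concern the information, and we do not construct estimators. We do not know whether the bound $3/2$ in Theorem~\ref{thm:kernel} can be lowered.

The proofs rest on three propositions. For $\mathbf c\in\mathbb Q^d\cap(-1,1)^d$, the functions $G=1+\mathbf c\cdot g$ and $M=\pi/G$ are positive elements of $H^s$. For $z>0$, put $\Gamma=(R+zM)^{-1}$ and
\[
\delta_{\mathbf c}(z)=\max_{\Lambda\in\{\Gamma,\Gamma^T\}}\ \sup_{\|v\|_s\le1}\Big(z^{1/2}\|\Lambda v\|_{-\sigma}+z\|\Lambda v\|_0\Big),
\]
with $\delta_{\mathbf c}(z)=\infty$ if $R+zM$ is not invertible on $L^2$.

\begin{prop}\label{prop:resolvent}
Assume {\rm(A2)}. For every $r\in\cR$ satisfying {\rm(A3)} and, if $\sigma>3/2$, for almost every $r\in\cR$, we have $\liminf_{z\downarrow0}\delta_{\mathbf c}(z)=0$ for all $\mathbf c\in\mathbb Q^d\cap(-1,1)^d$.
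\end{prop}

\begin{prop}\label{prop:upper}
Assume {\rm(A1)--(A2)}. Then $\lambda_1(I)<\infty$, and $\lambda_j(I)\le C^nd^{-\beta n^2/2}$ whenever $n\ge1$ and $j>Cn^3d^n$.
\end{prop}

\begin{prop}\label{prop:lower}
Assume {\rm(A2)}, and let $g_1,\dots,g_d$ be linearly independent. For almost every $r\in\cR$ and all large $k$,
\[
d^{-2k}\sum_{j\le d^{2k}}\log\lambda_j(I_{2k+2})\ge-2\beta k^2\log d-Ck\log k .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Since $p(a_1\cdots a_n)=\esp\prod_ig_{a_i}(X_i)$, condition \eqref{eq:noiseless} implies $I(h,\dot g)=0$.

For the converse, the difficulty is that the outputs only give moments that are linear in each $g(X_i)$. Two factors depending on the same state never appear, because an operator $Q$ always stands between them. We remove these operators by a limit of resolvents, and show that the limit commutes with differentiation.

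Suppose that $I(h,\dot g)=0$ and that $r$ satisfies the conclusion of Proposition~\ref{prop:resolvent}. Choose $\mathbf c_1,\dots,\mathbf c_m$ in $\mathbb Q^d\cap(-1,1)^d$, put $G_i=1+\mathbf c_i\cdot g$, and define
\[
\Phi_i=(QG_i+z_i)^{-1}Q,\qquad
\Psi(z_1,\dots,z_m)=\ip{\pi}{\Phi_1Q\Phi_2\cdots Q\Phi_m1}.
\]
Along the direction $(h,\dot g)$, the objects $\pi$, $Q$ and $G_i$ depend analytically on $t$.

\smallskip
\emph{Step 1: $\dot\Psi=0$.} For large $|z_i|$, expand each $\Phi_i$ in a Neumann series. The series converge uniformly for complex $t$ near zero. Each term of the resulting expansion of $\Psi$ is a constant multiple of $\ip\pi{m_1Qm_2\cdots Qm_n}$, where every $m_l$ is either $1$ or one of the $G_i$. Since $1=\sum_ag_a$, such a term is a linear combination of the probabilities \eqref{eq:word}, with coefficients independent of $t$. Lemma~\ref{lem:douc} then gives $\dot\Psi=0$ for large $|z_i|$.

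The function $\dot\Psi$ is holomorphic on the product of the resolvent sets of the operators $-QG_i$. These operators are compact, so this set is connected, and $\dot\Psi$ vanishes on all of it.

\smallskip
\emph{Step 2: one factor.} Drop the index $i$, and let $z>0$ be such that $\delta=\delta_{\mathbf c}(z)\le1$. Since $QG+z=\pi^{-1}(R+zM)G$, the point $z$ lies in the resolvent set of $-QG$, and
\[
\Phi=G^{-1}\Gamma R=G^{-1}(1-z\Gamma M).
\]
As $H^s$ is an algebra, it follows that
\begin{equation}\label{eq:Phi}
\|\Phi v-v/G\|_0+\|\Phi^Tv-v/G\|_0\le C\delta\|v\|_s .
\end{equation}
Let $\dot R$ be the operator with kernel $h$, and let $D$ be the derivative of $1/G$ in $t$. The functions $D$ and $\dot M$ are bounded. From $\dot\Gamma=-\Gamma(\dot R+z\dot M)\Gamma$ we obtain, with $\tilde u=\Gamma^T(u/G)$ and $\tilde v=\Gamma Mv$,
\[
\ip u{\dot\Phi v}-\ip u{Dv}
=-z\ip u{D\tilde v}-z\ip{\tilde u}{\dot Mv}
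+z\ip{\tilde u}{\dot R\tilde v}+z^2\ip{\tilde u}{\dot M\tilde v}.
\]
By the definition of $\delta$, the first two terms on the right are at most $C\delta\|u\|_s\|v\|_s$ in absolute value, and the last is at most $C\delta^2\|u\|_s\|v\|_s$. The third is also at most $C\delta^2\|u\|_s\|v\|_s$, by \eqref{eq:bilinear} with $t=\sigma$. Therefore
\begin{equation}\label{eq:dPhi}
|\ip u{\dot\Phi v}-\ip u{Dv}|\le C\delta\|u\|_s\|v\|_s .
\end{equation}

\smallskip
\emph{Step 3: passage to the limit.} Define $u_1=\pi$, $u_{i+1}=Q^T\Phi_i^Tu_i$, and $v_m=1$, $v_i=Q\Phi_{i+1}v_{i+1}$. Then
\[
0=\dot\Psi=\ip{\dot\pi}{\Phi_1v_1}+\sum_{i=1}^m\ip{u_i}{\dot\Phi_iv_i}
+\sum_{i=1}^{m-1}\ip{\Phi_i^Tu_i}{\dot Q\Phi_{i+1}v_{i+1}}.
\]
Let each $z_i$ tend to zero along a sequence on which $\delta_{\mathbf c_i}(z_i)\to0$. Both $Q$ and $Q^T$ map $L^2$ boundedly into $H^s$. By \eqref{eq:Phi} and induction, the vectors $u_i$ and $v_i$ converge in $H^s$ to the vectors obtained on replacing each $\Phi_l$ by $1/G_l$. Using \eqref{eq:Phi} and \eqref{eq:dPhi}, we see that the right-hand side converges to the derivative of $\ip\pi{G_1^{-1}Q\cdots QG_m^{-1}}$. Thus
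\[
\frac d{dt}\Big|_{t=0}\esp_t\prod_{i=1}^m\frac1{1+\mathbf c_i\cdot g^t(X_i)}=0 .
\]
The left-hand side is analytic in $(\mathbf c_1,\dots,\mathbf c_m)\in(-1,1)^{dm}$ and vanishes at rational points, so it vanishes identically. Its Taylor coefficients at the origin are nonzero multiples of the expressions \eqref{eq:noiseless}, with $\phi$ running over all monomials. This proves \eqref{eq:noiseless}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
(i) The function $g$ generates the Borel $\sigma$-field up to null sets, so polynomials in $g$ are dense in $L^2$. By \eqref{eq:noiseless} with $m=2$ and $\dot g=0$, the kernel $h$ is orthogonal to all tensor products of such polynomials. Hence $h=0$.

(ii) Here $r$ and $g$ are $C^1$. Suppose that $I(h,\dot g)=0$. By approximation, \eqref{eq:noiseless} holds for all $\phi$ of class $C^1$. For $m=1$ it reads
\[
\int\phi(g)\,\dot\pi+\int\nabla\phi(g)\cdot\dot g\ \pi=0 .
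\]
Since $g$ is a $C^1$ embedding, Whitney's extension theorem allows us to choose $\phi$ so that $\psi=\phi\circ g$ is any $C^1$ function, and the component of $\nabla\phi\circ g$ normal to $g'$ is any continuous normal field. Taking $\psi=0$ gives $\dot g=\eta g'$ for a continuous $\eta$. Then $\int\psi\dot\pi+\int\psi'\eta\pi=0$ for all $\psi$, so that $\eta\pi=\int_0^{\cdot}\dot\pi$. In particular, $\eta$ is $C^1$ and vanishes at $0$ and $1$. The case $m=2$, with $\phi$ a tensor product, now gives the formula for $h$ after an integration by parts.

Conversely, under \eqref{eq:relabel} we have $\dot\pi=(\eta\pi)'$. The density $p_m$ of $(X_1,\dots,X_m)$ then has derivative $\sum_i\partial_{x_i}(\eta(x_i)p_m)$, and \eqref{eq:noiseless} follows by integration by parts.

(iii) Choose a nonzero $\alpha\in C_c^\infty(J)$, and put $Af=\alpha\,(f\circ\iota-f)$. The operators $A$ and $A^T$ are bounded on $H^s$. Moreover $A1=0$, and $A$ commutes with each $g_a$. Set
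\[
K_t=1+tA,\qquad Q_t=K_t^{-1}QK_t,\qquad \pi_t=K_t^T\pi .
\]
Then $Q_t1=1$, $Q_t^T\pi_t=\pi_t$ and $\int\pi_t=1$. So the kernels of $\pi_tQ_t$ form a smooth curve in $\cR$ for small $t$, and all the probabilities \eqref{eq:word} are constant along it. Its tangent $h$ satisfies $I(h)=0$. The marginal of $h$ is $A^T\pi$, which equals $-\alpha\pi$ on $J$. Hence $h\ne0$.

Finally, let $g$ be analytic and suppose that it does not fold. Then some $g_a$ is non constant, and its critical points cut $[0,1]$ into finitely many intervals of strict monotonicity. For two such open intervals, the map $\iota=g_a^{-1}\circ g_a$ from the first to the second is analytic where it is defined. As $g$ does not fold, the equation $g\circ\iota=g$ has at most countably many solutions. So $g$ is injective outside a countable set, and (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
The largest $n$ allowed in Proposition~\ref{prop:upper} is $\log_dj-O(\log\log j)$, and (i) follows.

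For (ii), put $N=d^k$ and $m=\lfloor N^2/2\rfloor$, and write $\mu_j=\lambda_j(I_{2k+2})$. Lemma~\ref{lem:douc} gives $\mu_j\le Ck\lambda_j(I)$. We have $m^{-1}\sum_{j\le m}(\log j)^2=(\log m)^2+O(\log m)$ and $\kappa(\log m)^2=2\beta k^2\log d+O(k)$. So (i) yields
\[
\frac1m\sum_{j\le m}\log\mu_j\le-2\beta k^2\log d+Ck\log k .
\]
Subtract this from the bound of Proposition~\ref{prop:lower}, and use $\mu_j\le\mu_m$ for $j>m$. For almost every $r$ and all large $k$, we obtain
\[
\log\mu_m\ge-2\beta k^2\log d-Ck\log k .
\]
Given $j$, take $k=\lceil(1+\log_dj)/2\rceil$. Then $m\ge j$ and $2k+2\le n_j$, so
\[
\log\lambda_j(I_{n_j})\ge\log\mu_m\ge-\kappa(\log j)^2-C\log j\,\log\log j .
\]
Together with (i) and the inequality $\lambda_j(I_{n_j})\le Cn_j\lambda_j(I)$, this proves both expansions.
\end{proof}

\section{Proof of Proposition~\ref{prop:resolvent}}

Fix $\mathbf c$. We will use the following consequence of H\"older's inequality: for $0\le t\le\tau$, $\tau>0$ and $z>0$,
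\begin{equation}\label{eq:interp}
\|f\|_{-t}\le\|f\|_{-\tau}^{t/\tau}\|f\|_0^{1-t/\tau}
\le z^{-(\tau-t)/(2\tau)}\big(\|f\|_{-\tau}^2+z\|f\|_0^2\big)^{1/2}.
\end{equation}

\medskip
\noindent\textbf{Coercive densities.} Assume (A3), and write $B(f)^2=\|f\|_{-\gamma}^2+z\|f\|_0^2$. Then $\ip f{(R+zM)f}\ge cB(f)^2$, so $R+zM$ is invertible. If $\|v\|_s\le1$ and $f$ is $\Gamma v$ or $\Gamma^Tv$, then
\[
cB(f)^2\le\ip fv\le\|f\|_{-s}\le z^{-(\gamma-s)/(2\gamma)}B(f).
\]
A second application of \eqref{eq:interp} gives
\[
\delta_{\mathbf c}(z)\le Cz^{(s+\sigma-\gamma)/(2\gamma)}+Cz^{s/(2\gamma)},
\]
which tends to zero.

\medskip
\noindent\textbf{Almost every density.} We use the following bound \cite[Theorem 3.3]{SST}. If $\Xi$ is an $L\times L$ matrix with independent standard Gaussian entries and $X$ is any deterministic real matrix, then for $\tau,x>0$,
\begin{equation}\label{eq:SST}
\prob\big(\|(X+\tau\Xi)^{-1}\|\ge x\big)\le2.35\,\frac{\sqrt L}{\tau x}.
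\end{equation}
By conditioning, it remains true if the entries of $\tau\Xi$ are replaced by independent centred Gaussian variables with standard deviations at least $\tau$.

Choose $\epsilon>0$ with $5\epsilon<\sigma-3/2$, and let
\[
\xi=\sum_{i,j\ge1}(ij)^{-s-1/2-\epsilon}\,\xi_{ij}\,e_i\otimes e_j ,
\]
where the $\xi_{ij}$ are independent standard Gaussian variables. Almost surely, $\xi$ belongs to $\cK^s$ and has zero marginals. Fix $r_0$ in the affine hull of $\cR$, and put $r=r_0+\xi$. The marginal $\pi$ of $r$ is that of $r_0$. We may assume that it is positive, since otherwise $r\notin\cR$. Thus $M$ is deterministic.

For $L=2^k$, set
\[
z=L^{-2s+\epsilon},\qquad \zn f^2=\|f\|_{-s}^2+z\|f\|_0^2,\qquad
\mathfrak a(u,f)=\ip u{(R+zM)f}.
\]
By \eqref{eq:bilinear}, $|\mathfrak a(u,f)|\le C\zn u\,\zn f$. Here and below, $c$ and $C$ may depend on $\xi$, but not on $L$. Let $\mathcal A$ be the operator representing $\mathfrak a$ on the Hilbert space $(L^2,\zn\cdot)$. Split this space orthogonally as $E\oplus F$, where $E$ is spanned by $e_1,\dots,e_L$, and $F$ by $e_0$ and the $e_i$ with $i>L$.

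We first consider the block $\mathcal A_{FF}$. Write $f\in F$ as $f=b+f_1$, with $b$ constant and $f_1$ orthogonal to the constants. Since $\ip1{R1}=1$ and $\|f_1\|_{-s}\le L^{-s}\|f_1\|_0$, we have
\[
\mathfrak a(f,f)\ge b^2-C|b|\,\|f_1\|_{-s}-C\|f_1\|_{-s}^2+cz\|f\|_0^2
\ge\tfrac12b^2-CL^{-2s}\|f_1\|_0^2+cz\|f\|_0^2 .
\]
For large $L$ this is at least $c\zn f^2$. So, almost surely, $\|\mathcal A_{FF}^{-1}\|\le C$ for all large $L$.

Next, whenever $\mathcal A_{FF}$ is invertible, consider the Schur complement
\[
\Sigma=\mathcal A_{EE}-\mathcal A_{EF}\mathcal A_{FF}^{-1}\mathcal A_{FE}.
\]
The variables $\xi_{ij}$ with $i,j\le L$ enter $\mathcal A$ only through $\mathcal A_{EE}$. Condition on all the others. For $1\le i\le L$ we have $\zn{e_i}^2\le2L^\epsilon i^{-2s}$. Hence, in the basis $e_i/\zn{e_i}$, the entries of $\Sigma$ are independent Gaussian variables with standard deviations at least
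\[
\frac{(ij)^{-1/2-\epsilon}}{2L^\epsilon}\ge\tfrac12L^{-1-3\epsilon}.
\]
By \eqref{eq:SST}, the probability that $\mathcal A_{FF}$ is invertible and $\|\Sigma^{-1}\|\ge L^{3/2+4\epsilon}$ is at most $5L^{-\epsilon}$. This is summable in $k$. The Borel--Cantelli lemma and the block inversion formula show that, almost surely, $\|\mathcal A^{-1}\|\le CL^{3/2+4\epsilon}$ for all large $k$.

Since $|\ip uv|\le\zn u\,\|v\|_s$, it follows that $R+zM$ is invertible and
\[
\zn{\Gamma v}+\zn{\Gamma^Tv}\le CL^{3/2+4\epsilon}\|v\|_s .
\]
Apply \eqref{eq:interp} with $\tau=s$, and use $z^{1/2}\le z^{\sigma/(2s)}$ for $z\le1$. We get
\[
\delta_{\mathbf c}(z)\le Cz^{\sigma/(2s)}L^{3/2+4\epsilon}\le CL^{-\sigma+3/2+5\epsilon}\longrightarrow0 .
\]
The set of $r\in\cR$ for which $\delta_{\mathbf c}$ does not tend to zero along this sequence of values of $z$ is a Borel set, and we have shown that it is null. There are countably many $\mathbf c$, so the proposition follows. \qed

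\section{Proofs of Propositions~\ref{prop:upper} and~\ref{prop:lower}}

In this section $g$ is known. We write $\varsigma_j(K)$ for the $j$-th singular value of an operator $K$.

\medskip
\noindent\textbf{Technical bounds.} For an output sequence $(Y_i)$, let $\fw_i$ and $\bw_{i,n}$ be the forward and backward functions, both normalised to have integral one:
\[
\fw_i\propto g_{Y_i}Q^T\cdots g_{Y_2}Q^Tg_{Y_1}\pi,\qquad
\bw_{i,n}\propto g_{Y_i}Qg_{Y_{i+1}}\cdots Qg_{Y_n}.
\]
By (A1)--(A2), they lie between two positive constants. By Birkhoff's theorem \cite{B}, $Q$ is a strict contraction for Hilbert's projective metric, and multiplication by $g_a$ is an isometry for that metric. Hence there is $\rho<1$ such that
\begin{equation}\label{eq:forget}
\|\bw_{i,n}-\bw_{i,n-1}\|_\infty\le C\rho^{n-i}\qquad(i<n).
\end{equation}

For $h\in\cT$, let $\dot q=(h-\dot\pi q)/\pi$ be the kernel of $\dot Q$, where $\pi$ and $\dot\pi$ are evaluated at the first variable. The map $h\mapsto\dot q$ is linear, and $\|\dot q\|_{L^2}\le C\|h\|_{L^2}$.

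\begin{lemma}\label{lem:score}
Let $\|h\|_{L^2}\le1$. Suppose that $|\ip{\fw_i}{\dot Q\bw_{i+1,n}}|\le\epsilon$ for all $i<n$ and all output sequences. Then $I(h)\le C\epsilon^2\log^2(e+1/\epsilon)$.
\end{lemma}

\begin{proof}
By \eqref{eq:word}, the score of $(Y_1,\dots,Y_n)$ is
\[
\dot\ell_n=\frac{\ip{\dot\pi}{\bw_{1,n}}}{\ip\pi{\bw_{1,n}}}
+\sum_{i=1}^{n-1}\frac{\ip{\fw_i}{\dot Q\bw_{i+1,n}}}{\ip{\fw_i}{Q\bw_{i+1,n}}} .
\]
The denominators are bounded below. Each term of the sum is therefore at most $C\epsilon$ in absolute value. By \eqref{eq:forget}, it also changes by at most $C\rho^{n-i}$ between $n-1$ and $n$. Thus
\[
|\dot\ell_n-\dot\ell_{n-1}|\le C\rho^n+C\sum_{l\ge0}\min(\epsilon,\rho^l)
\le C\rho^n+C\epsilon\log(e+1/\epsilon).
\]
Since $(\dot\ell_n)$ is a martingale, $I_n(h)$ is the sum of the second moments of these increments. The bound follows.
\end{proof}

The next lemma shows that the forward and backward functions lie very close to spaces of small dimension.

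\begin{lemma}\label{lem:width}
There are increasing sequences of subspaces $(U_k)_{k\ge0}$ and $(V_k)_{k\ge0}$ of $L^2$, of dimension at most $2kd^{k+1}$, such that for all $i\le n$ and all output sequences,
\[
\mathrm{dist}(\fw_i,U_k)+\mathrm{dist}(\bw_{i,n},V_k)\le C^{k+1}d^{-\beta k^2/2}.
\]
\end{lemma}

\begin{proof}
By (A1), $R=\Lambda B\Lambda$, where $\Lambda e_i=(1+i)^{-s}e_i$ and $B$ is Hilbert--Schmidt. Hence
\[
\varsigma_{3j}(Q)\le C\varsigma_j(\Lambda)^2\varsigma_j(B)\le Cj^{-\beta}.
\]
For each $l\ge1$ we can therefore write $Q=F_l+E_l$, with $F_l$ of rank at most $d^l$ and $\|E_l\|\le Cd^{-\beta l}$.

Let $k\ge1$. Every backward function can be written as
\[
\bw=m_1Qm_2Q\cdots m_kQf,\qquad m_l\in\{1,g_1,\dots,g_d\},\quad\|f\|_0\le C^k .
\]
Here $f$ is a multiple of another backward function or of $1$. If the word is too short, we extend it with factors $m_l=1$, using $Q1=1$. The bound on $f$ holds because each $m_lQ$ multiplies the integral of a nonnegative function by at least $c$.

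Now split the first $Q$ as $F_k+E_k$. In the term containing $E_k$, split the second $Q$ as $F_{k-1}+E_{k-1}$, and continue in this way. This gives
\[
\bw=\sum_{l=1}^k(m_1E_k)\cdots(m_{l-1}E_{k-l+2})\,m_lF_{k-l+1}f_l+(m_1E_k)\cdots(m_kE_1)f
\]
for some functions $f_l$. All the multipliers lie in the span of $g_1,\dots,g_d$. So the $l$-th term of the sum lies in a fixed space of dimension at most $d^l\cdot d^{k-l+1}=d^{k+1}$. The last term has norm at most $C^kd^{-\beta k(k+1)/2}$.

Let $V_0=\{0\}$, and let $V_k$ be the sum of $V_{k-1}$ and these $k$ spaces. Then $\dim V_k\le\sum_{l\le k}ld^{l+1}\le2kd^{k+1}$. The spaces $U_k$ are built in the same way from $Q^T$, using $Q^T\pi=\pi$.
\end{proof}

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:upper}.} Lemma~\ref{lem:score} with $\epsilon=C$ shows that $\lambda_1(I)<\infty$.

Fix $n\ge1$ and consider the hyperbolic cross $W=\sum_{k=0}^nU_k\otimes V_{n-k}$, which has dimension at most $Cn^3d^n$. Let $P_k$ and $P_k'$ be the orthogonal projections onto $U_k$ and $V_k$. For any forward function $\fw$ and backward function $\bw$, the tensor $\fw\otimes\bw$ differs from an element of $W$ by
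\[
(1-P_n)\fw\otimes\bw+\sum_{k=1}^n(P_k-P_{k-1})\fw\otimes(1-P'_{n-k})\bw .
\]
Since $(k-1)^2+(n-k)^2\ge(n-1)^2/2$, Lemma~\ref{lem:width} bounds the $L^2$ norm of this difference by $C^nd^{-\beta n^2/4}$.

The directions $h$ for which $\dot q$ is orthogonal to $W$ form a subspace of $\cT$ of codimension at most $Cn^3d^n$. On this subspace, Lemma~\ref{lem:score} applies with $\epsilon=C^nd^{-\beta n^2/4}$, and gives $I(h)\le C^nd^{-\beta n^2/2}\|h\|_{L^2}^2$. Every subspace of larger dimension than this codimension meets it nontrivially, which proves the proposition. \qed

\medskip
\noindent\textbf{A tree kernel.} For Proposition~\ref{prop:lower} we construct one kernel $T$, depending only on $g$ and $s$, such that the exceptional set meets every line parallel to $T$ in a set of Lebesgue measure zero.

By linear independence, there are distinct points $x_1,\dots,x_d\in(0,1)$ at which the vectors $g(x_b)$ are linearly independent. Also $g_1$ is not constant, since $\sum_ag_a=1$. Choose two disjoint closed intervals that avoid the $x_b$ and on each of which $g_1$ is not constant. On these intervals choose smooth, compactly supported functions $\chi_\emptyset$ and $\chi'_\emptyset$ with integral zero and
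\[
\ip{\chi_\emptyset}{g_1}=\ip{\chi'_\emptyset}{g_1}=1 .
\]
Next choose disjoint intervals $J_b$ around the $x_b$, disjoint from the previous two. We take them so short that
\begin{equation}\label{eq:hull}
|\det(y_1,\dots,y_d)|\ge c\quad\text{whenever each $y_b$ lies in the convex hull of $g(J_b)$.}
\end{equation}

To each word $\nu=b_1\cdots b_i$ over $\{1,\dots,d\}$, with $i\ge1$, assign two subintervals of $J_{b_i}$ of length $\ell_i=c\,i^{-2}d^{-i}$. If $c$ is small enough, all these subintervals can be taken disjoint. Let $\chi_\nu$ and $\chi'_\nu$ be rescaled copies, supported on them, of one smooth bump with integral zero, normalised in $L^2$. Write $\nu^-$ for $\nu$ without its last letter, and define
\[
T=\sum_{i\ge1}\theta_i\sum_{|\nu|=i}\big(\chi_\nu\otimes\chi_{\nu^-}+\chi'_{\nu^-}\otimes\chi'_\nu\big),
\qquad\theta_i=i^{-4s-2}d^{-\beta i}.
\]
The kernel $T$ has zero marginals. Since the supports are disjoint,
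\[
\Big\|\sum_{|\nu|=i}u_\nu\chi_\nu\Big\|_t\le C\ell_i^{-t}\Big(\sum_{|\nu|=i}u_\nu^2\Big)^{1/2}
\]
for $t=0$ and $t=S$, and hence for $t=s$ by interpolation. The same holds for the $\chi'_\nu$. So the $i$-th term of $T$ has norm at most $C\theta_i\ell_i^{-2s}d^{i/2}\le Ci^{-2}$ in $\cK^s$. Thus $T\in\cK^s$.

The disjointness of the supports also gives, for every bounded function $m$ and every $u\in L^2$,
\begin{equation}\label{eq:tree}
\ip{\chi_\nu}{mTu}=\theta_{|\nu|}\ip{\chi_\nu}{m\chi_\nu}\ip{\chi_{\nu^-}}u\quad(\nu\ne\emptyset),
\qquad\ip{\chi_\emptyset}{mTu}=0 .
\end{equation}
The same identities hold with $\chi'$ and $T^T$ in place of $\chi$ and $T$.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:lower}.} Fix $k$, and put $N=d^k$ and $m_a=g_a/\pi$. For two words $w,w'$ of length $k$, the word $1w_1'\cdots w_k'w_k\cdots w_11$ has probability
\begin{equation}\label{eq:long}
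\ip{g_1}{Rm_{w'_1}R\cdots m_{w'_k}R\,m_{w_k}\cdots Rm_{w_1}Rg_1},
\end{equation}
an expression with $2k+1$ factors $R$. The $N^2$ kernels $\chi'_{\nu'}\otimes\chi_\nu$, with $|\nu|=|\nu'|=k$, belong to $\cT$, have zero marginals, and are orthonormal in $L^2$. Let $\mathcal J_k(r)$ be the $N^2\times N^2$ matrix of the derivatives of the probabilities \eqref{eq:long} in these directions. As $p(\cdot)\le1$ in the definition of $I_{2k+2}$, we have $\lambda_j(I_{2k+2})\ge\varsigma_j(\mathcal J_k(r))^2$ for $j\le N^2$. Therefore
\begin{equation}\label{eq:det}
\prod_{j\le N^2}\lambda_j(I_{2k+2})\ge\det\mathcal J_k(r)^2 .
\end{equation}

Now let $r=r_0+tT$, on a line that meets $\cR$. The marginal $\pi$ is positive and does not depend on $t$. So the entries of $\mathcal J_k(r_0+tT)$ are polynomials in $t$ of degree at most $2k$. To find the coefficient of $t^{2k}$, we replace one factor $R$ in \eqref{eq:long} by $\chi'_{\nu'}\otimes\chi_\nu$ and all the others by $T$, and sum over the position of that factor.

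By \eqref{eq:tree}, a term vanishes if more than $k$ factors $T$ stand on either side of this position. Only the middle position contributes. Writing $\nu|i$ for the first $i$ letters of $\nu$, we find that the coefficient of $t^{2k}$ is the matrix $\Theta_k^2\,D_k'\otimes D_k$, where
\[
\Theta_k=\theta_1\cdots\theta_k,\qquad
D_k(w,\nu)=\prod_{i=1}^k\ip{\chi_{\nu|i}}{m_{w_i}\chi_{\nu|i}},
\]
and $D_k'$ is defined in the same way from $\chi'$.

The matrix $D_k$ is the product of $D_{k-1}\otimes\mathrm{Id}_d$ and a block diagonal matrix. The blocks are $\big(\ip{\chi_{\nu b}}{m_a\chi_{\nu b}}\big)_{a,b\le d}$, for $|\nu|=k-1$. Column $b$ of such a block is a point of the convex hull of $g(J_b)$, multiplied by $\int\chi_{\nu b}^2/\pi\ge c$. By \eqref{eq:hull}, the determinant of each block is at least $c$ in absolute value. Induction on $k$ gives $|\det D_k|\ge c^{kN}$, and likewise for $D_k'$.

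Consequently, $t\mapsto\det\mathcal J_k(r_0+tT)$ is a polynomial of degree $2kN^2$, whose leading coefficient is at least $(c^k\Theta_k^2)^{N^2}$ in absolute value. By an inequality of P\'olya \cite{Po}, a monic real polynomial $P$ of degree $D$ satisfies $|P(t)|\le\epsilon^D$ on a subset of $\Rset$ of measure at most $4\epsilon$. Take $\epsilon=k^{-2}$ and apply the Borel--Cantelli lemma. For Lebesgue almost every $t$ and all large $k$,
\begin{equation}\label{eq:good}
|\det\mathcal J_k(r)|^{1/N^2}\ge k^{-5k}\Theta_k^2 .
\end{equation}
The set of $r\in\cR$ for which \eqref{eq:good} fails for infinitely many $k$ is a Borel set. It is null, as we see by taking $\xi=tT$ with $t$ uniform on $[0,1]$.

Finally, $\log\Theta_k^4=-2\beta k^2\log d+O(k\log k)$. Combining this with \eqref{eq:det} and \eqref{eq:good} proves the proposition. \qed

\end{document}
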